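# Mating and Selection Suffice: Genetic Algorithms for Linear Functions on Constrained Domains

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We analyze genetic algorithms that maximize a linear function over a constrained set of binary strings. The algorithms have no mutation. They use a finite population, weak proportional selection, and many fitness-preserving mating steps per generation. On an arbitrary domain, we show that two-parent bit swapping follows the equilibrium path of simulated annealing, when started on that path. The population and the running time are polynomial, provided the path is polynomially bounded and, all along it, Glauber dynamics mixes rapidly and each bit flip is feasible with inverse polynomial probability. This yields an approximation scheme for maximum matching. On the bases of an arbitrary matroid, we show that a multi-parent exchange operator, started with the gene frequencies of a uniformly random basis, reaches additive error ε times the total absolute weight in time polynomial in the size and in 1/ε. Under the same condition on the start, two-parent exchange can need exponential time, even for spanning trees.

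## 1. INTRODUCTION

A genetic algorithm (GA) alternates two operations on a population of feasible solutions. Selection favors the better solutions, and mating rearranges their genes. It is a basic question which problems these two operations solve efficiently by themselves, with no mutation to perform local search on their behalf.

Rabinovich and Wigderson [16] bounded the convergence rate for linear functions on the full cube $\{0,1\}^n$. They proposed this case as a step towards linear functions on complex domains, the usual form of a combinatorial optimization problem. They also suggested a recipe: find a mating operator that does not lower the average fitness, and apply it many times before each selection. Here we prove that the recipe works on large classes of such domains, with populations of polynomial size.

Constraints create three difficulties. The bits no longer evolve separately under mating, so the system cannot be solved explicitly. A finite population need not follow the infinite one, and indeed simulating general quadratic systems is PSPACE-complete [2]. Finally, a gene that dies out never returns, and a gene of the optimum may lose to its competitors for a long time.

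Our first result (Theorem 4.1) applies to any $\Omega\subseteq\{0,1\}^n$. Two parents swap a random bit if both offspring are feasible. The population then follows the Gibbs distributions of simulated annealing, although no individual ever compares its fitness with that of a neighbor. We assume that it starts as a sample of the first of these distributions. Along the path, we assume that Glauber dynamics mixes rapidly and that no bit flip is too rarely feasible. In particular, for fixed $\varepsilon$ this GA finds a $(1-\varepsilon)$-approximate maximum matching in any graph in polynomial time.

Our second result (Theorem 5.5) concerns bases of matroids, and covers the regime in which most genes become extinct. Several parents pass elements around a ring, at rates that depend on the population but not on the weights. If the initial gene frequencies are those of a uniformly random basis, the GA is a fully polynomial additive approximation scheme. It finds an exact optimum when the weights are polynomially bounded integers. The theorem is false for the usual two-parent exchange (Proposition 5.6).

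The closest earlier work treats mating without selection. Rabinovich, Sinclair and Wigderson [15] showed that symmetric quadratic systems increase entropy, and studied such a system on matchings. Rabani, Rabinovich and Sinclair [14] obtained convergence rates and finite-population bounds for crossover on the cube. Caputo and Sinclair [6] and Caputo and Morellini [5] analyzed spin-exchange systems for the Ising model at high temperature; our bit swap is a hard-constraint analogue.

The known optimization results closest to ours rely on mutation. This is the case for matchings [10], matroids [17], proportional selection on linear functions [8], and Cerf's asymptotic theory [7]. Annealing for matchings was analyzed in [18, 11]. Algorithms that explicitly fit a Gibbs distribution and sample from it are known to follow annealing or natural-gradient paths in an idealized limit [12, 13]. We know of no earlier polynomial bound for a mutation-free GA on general matchings or matroids.

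The proofs treat mating as a Markov chain whose few rates are set by the population. A union bound over all sequences of rates replaces the finite population by a smooth distribution, to which an entropy argument in the spirit of [15] applies. The error decomposition used there is standard for particle systems [9]. For matroids, a separate argument shows that sampling errors cannot make the optimum unreachable. Our polynomials have large degree, and we make no claim of competing with the classical algorithms.

## 2. SOME DEFINITIONS

Let $\Omega\subseteq\{0,1\}^n$, $n\ge3$. We identify strings with sets. For a distribution $p$ on $\Omega$, we write $p(g)$ for the mean of a function $g$, $m(p)$ for the vector of bit expectations, and $H(p)$ for the entropy. Variation distance is $\Delta$ and relative entropy is KL. The *basic* distributions are
$$\pi_\theta(x)=e^{\langle\theta,x\rangle}/Z(\theta),\qquad \theta\in\mathbb R^n .$$
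We write $\mathrm{Var}_\theta(c)$ for the variance of $\langle c,x\rangle$ under $\pi_\theta$. Differentiating $\ln Z$ gives
$$\langle c,\,m(\pi_{\theta+c})-m(\pi_\theta)\rangle=\int_0^1\mathrm{Var}_{\theta+sc}(c)\,ds. \tag{1}$$

The set $D$ of *moves* consists either of the *flips* $\pm e_i$ or of the *exchanges* $e_v-e_u$, $u\ne v$. Put $\Omega_d=\{x\in\Omega:x+d\in\Omega\}$. Given *rates* $k\in[0,1]^D$, the Markov kernel $K_k$ picks $d\in D$ uniformly and, if $x\in\Omega_d$, moves to $x+d$ with probability $k_d/2$. It is reversible for $\pi_\theta$ whenever $k_d=e^{\langle\theta,d\rangle}k_{-d}$ for all $d$.

Let $\sigma(s)=1/(1+e^{-s})$. The kernel with rates $\sigma(\langle\theta,d\rangle)$ is denoted $G_\theta$, and its spectral gap is $\gamma(\theta)$. For flips, $G_\theta$ is lazy Glauber dynamics.

Our *mating operators* have the form
$$Mp=pK_{k(p)},$$
where $k(p)$ depends only on the numbers $p(\Omega_d)$, and $m(Mp)=m(p)$. They therefore preserve the average of every linear function.

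In *two-parent mating*, parents $x,y$ are drawn independently from $p$, and $d$ is drawn uniformly. If $x+d$ and $y-d$ are both feasible, they become the offspring with probability $1/2$. In all other cases the parents are copied. Thus $k_d(p)=p(\Omega_{-d})$. The moves $d$ and $-d$ occur equally often, so $m$ is preserved.

The fitness is $f(x)=A+\langle a,x\rangle$ with $\|a\|_1\le1$, and *selection* is $Wp(x)=f(x)p(x)/p(f)$. The *sampling* operator $S$ replaces a distribution by the empirical distribution of $N$ independent draws from it. From an initial distribution $p_{\rm in}$, the GA produces
$$q_0=(SM)^rS\,p_{\rm in},\qquad q_{t+1}=(SM)^rSWq_t .$$

All parameters are governed by one integer $Q\ge n$, assumed larger than an absolute constant. The algorithm $\mathrm{GA}(Q)$ uses
$$A=Q^{c_1},\qquad r=Q^{c_2},\qquad N\ge Q^{c_3},$$
and runs for at most $QA$ generations. Here $c_1,c_2,c_3$ are sufficiently large absolute integer constants, chosen in that order. We put $\eta=1/A$ and $\zeta=r^{-2}$.

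We write $x\lesssim y$, or $x=O^*(y)$, when $|x|\le Q^cy$ for an absolute constant $c$ that does not depend on $c_1,c_2,c_3$.

## 3. BASIC FACTS ABOUT MATING IN A FINITE POPULATION

### 3.1. The Shadows of a Population

Consider the phase that produces $q_t$. Denote its successive populations by $p_0,\dots,p_r=q_t$, and put $K_j=K_{k(p_j)}$, so that $p_{j+1}=S(p_jK_j)$. We define two *shadows*, which use the same kernels but are never sampled:
$$\tilde p_j=p_0K_0\cdots K_{j-1},\qquad \hat p_j=\hat p_0K_0\cdots K_{j-1}.$$
Write $\tilde q_t=\tilde p_r$. The second shadow starts from $\hat p_0=W\tilde q_{t-1}$, or from $\hat p_0=p_{\rm in}$ if $t=0$.

Fix a function $g:\Omega\to[0,1]$. The *test functions* are $1$, $g$, the bits $x_i$, and the indicators of the sets $\Omega_d$.

**Lemma 3.1.** *With probability at least $1-e^{-Q}$, the following holds in every phase, for every $j\le r$ and every test function $h$:*
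$$|p_j(h)-\tilde p_j(h)|\le\zeta,\qquad |p_j(h)-\hat p_j(h)|\le\zeta .$$
*Moreover, the sampling steps of a phase change each bit expectation by at most $\zeta$ in total.*

*Proof.* Populations of size $N$ give rise to at most $(N+1)^{|D|}$ kernels. Put $\varphi=f/(A+1)$, which lies in $[1/2,1]$. Let $\mathcal G$ consist of the functions $Ph$ and $P(\varphi\cdot P'h)$, where $h$ is a test function and $P,P'$ are products of at most $r$ such kernels. These functions take values in $[0,1]$. The family does not depend on the run, and $\ln|\mathcal G|\lesssim r\ln N$.

By Hoeffding's inequality, a given sampling step changes the mean of a given member of $\mathcal G$ by more than $\zeta/(10r)$ with probability at most $2e^{-N/(50r^6)}$. For large $c_3$, a union bound shows that with probability at least $1-e^{-Q}$ this never happens. The last assertion follows at once.

Now use the identity
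$$p_j-\tilde p_j=\sum_{l<j}(p_{l+1}-p_lK_l)K_{l+1}\cdots K_{j-1}.$$
It shows that $p_j$ and $\tilde p_j$ agree within $\zeta/10$ on test functions, and on all functions $\varphi\cdot P'h$.

For the second shadow, put $h'=K_0\cdots K_{j-1}h$. We have $Wq(h')=q(\varphi h')/q(\varphi)$. The bound just proved, applied to the preceding phase, therefore gives
$$|Wq_{t-1}(h')-W\tilde q_{t-1}(h')|\le 4\zeta/10 .$$
Passing from $Wq_{t-1}$ to $p_0$ adds at most $\zeta/10$. Since $p_0(h')=\tilde p_j(h)$ and $\hat p_0(h')=\hat p_j(h)$, the claim follows. For $t=0$ only the sampling error is present. ∎

From now on we assume that the event of Lemma 3.1 occurs. In particular, the bit expectations of either shadow vary by at most $3\zeta$ during a phase.

### 3.2. Convergence to a Basic Distribution

We use Pinsker's inequality together with a weak converse:
$$2\Delta(p,\pi)^2\le \mathrm{KL}(p\|\pi)\le\Delta(p,\pi)\Big(1+\ln\frac1{\min\pi}\Big). \tag{2}$$
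To see the upper bound, keep only the points where $p>\pi$. At these points, $p\ln(p/\pi)\le(p-\pi)\ln(p/\pi)+(p-\pi)$. We also have
$$\mathrm{KL}(p\|\pi_\theta)=\ln Z(\theta)-\langle\theta,m(p)\rangle-H(p). \tag{3}$$

**Claim 3.2.** *If $K=K_k$ is reversible for $\pi_\theta$, then for every $p$,*
$$H(pK)-H(p)\ge2\Delta(p,pK)^2-|\langle\theta,m(pK)-m(p)\rangle| .$$

*Proof.* Write $K=(I+K^\circ)/2$, where $K^\circ$ is a Markov kernel preserving $\pi_\theta$. With $p^\circ=pK^\circ$,
$$2\,\mathrm{KL}(pK\|\pi_\theta)=\mathrm{KL}(p\|\pi_\theta)+\mathrm{KL}(p^\circ\|\pi_\theta)-\mathrm{KL}(p\|pK)-\mathrm{KL}(p^\circ\|pK).$$
The second divergence on the right is at most the first. Each of the last two is at least $2\Delta(p,pK)^2$. Now apply (3). ∎

**Definition 1.** *A kernel $K_k$ is* regular, *with* parameter *$\theta$, if $\|\theta\|_\infty\le Q^2$ and there are rates $k'$ with $\|k-k'\|_\infty\le e^{-Q}$ such that $K_{k'}$ is reversible for $\pi_\theta$ and has spectral gap at least $Q^{-3}$.*

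**Proposition 3.3.** *Let $K_0,\dots,K_{l-1}$ be regular, $l\le r$, and let $\nu_{j+1}=\nu_jK_j$. Suppose that $\|m(\nu_j)-m(\nu_0)\|_\infty\le3\zeta$ for all $j\le l$.*

*(a) For $i\le j\le l$ and $\|\theta\|_\infty\le Q^2$, we have $\mathrm{KL}(\nu_j\|\pi_\theta)\le \mathrm{KL}(\nu_i\|\pi_\theta)+O^*(1/r)$.*

*(b) If $l=r$, then $\Delta(\nu_r,\pi_\theta)\le\eta^4$, where $\theta$ is the parameter of one of the $K_j$.*

*Proof.* Let $K'_j$ be the reversible kernel approximating $K_j$. The distributions $\nu_jK_j$ and $\nu_jK'_j$ are within distance $e^{-Q}\le\zeta$. As $|\Omega|\le 2^n$, their entropies differ by $O^*(e^{-Q})$. Claim 3.2 gives
$$H(\nu_{j+1})-H(\nu_j)\ge2\Delta(\nu_j,\nu_jK'_j)^2-O^*(r^{-2}). \tag{4}$$
Summing (4) and using (3) proves (a).

All entropies lie in $[0,n]$. Hence, when $l=r$, (4) yields an index $j$ with $\Delta(\nu_j,\nu_jK'_j)\lesssim r^{-1/2}$. Let $\theta$ be the parameter of $K_j$. The chain $K'_j$ is lazy, its gap is at least $Q^{-3}$, and $\ln(1/\min\pi_\theta)\lesssim1$. So some number $s\lesssim1$ of its steps halves the distance of every distribution from $\pi_\theta$. Consequently
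$$\Delta(\nu_j,\pi_\theta)\le s\,\Delta(\nu_j,\nu_jK'_j)+\tfrac12\Delta(\nu_j,\pi_\theta),$$
and $\Delta(\nu_j,\pi_\theta)\lesssim r^{-1/2}$. By (2) and (a), $\Delta(\nu_r,\pi_\theta)\lesssim r^{-1/4}$. This is at most $\eta^4$ when $c_2$ is large. ∎

It remains to record the effect of selection.

**Claim 3.4.** *The density of $W\pi_\theta$ with respect to $\pi_{\theta+\eta a}$ is $1+O(\eta^2)$. If $\tilde q_t$ and $\tilde q_{t+1}$ are within $\eta^4$ of $\pi_\theta$ and $\pi_{\theta'}$, respectively, then*
$$\|m(\pi_{\theta'})-m(W\pi_\theta)\|_\infty=O(\eta^4).$$
*Likewise, if $\tilde q_0$ is within $\eta^4$ of $\pi_{\theta'}$, then $\|m(\pi_{\theta'})-m(p_{\rm in})\|_\infty=O(\eta^4)$.*

*Proof.* The density is proportional to $(1+\eta\langle a,x\rangle)e^{-\eta\langle a,x\rangle}$, and $|\langle a,x\rangle|\le1$. By Lemma 3.1, $m(\tilde q_{t+1})$ is within $O(\zeta)$ of $m(W\tilde q_t)$, and $m(\tilde q_0)$ is within $O(\zeta)$ of $m(p_{\rm in})$. Finally, $W$ increases variation distance by a factor of at most 4. ∎

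## 4. BIT SWAPPING ON AN ARBITRARY DOMAIN

In this section the moves are flips, and $M$ is two-parent mating.

### 4.1. The Population Follows the Annealing Path

**Theorem 4.1.** *Let $u(\tau)=u+\tau a$ for $0\le\tau\le B$, where $B\le Q$ and $\|u\|_\infty\le Q$. Suppose that for all these $\tau$ and all flips $d$,*
$$\gamma(u(\tau))\ge1/Q,\qquad \pi_{u(\tau)}(\Omega_d)\ge1/Q .$$
*Run $\mathrm{GA}(Q)$ from $p_{\rm in}=\pi_u$. Then for each $g:\Omega\to[0,1]$, with probability at least $1-e^{-Q}$,*
$$|q_t(g)-\pi_{u(t/A)}(g)|\le1/Q\qquad\text{for all }t\le BA .$$
*In particular, the law of a random member of $q_t$ is within variation distance $2/Q$ of $\pi_{u(t/A)}$.*

*Proof.* Call $\theta$ *close* if $\|\theta-u(\tau)\|_1\le1$ for some $\tau\in[0,B]$. In that case $\pi_\theta/\pi_{u(\tau)}$ lies in $[1/e,e]$. Comparing variances and Dirichlet forms, we get
$$\gamma(\theta)\ge\frac1{e^2Q},\qquad \pi_\theta(\Omega_d)\ge\frac1{eQ}. \tag{5}$$
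Conditioning on all bits except the $i$th gives $\mathrm{Var}_\theta(c)\ge\frac12c_i^2\min_\pm\pi_\theta(\Omega_{\pm e_i})$. By (1), if the whole segment from $\theta$ to $\theta'$ is close, then
$$\|\theta'-\theta\|_1\lesssim\|m(\pi_{\theta'})-m(\pi_\theta)\|_\infty . \tag{6}$$

We construct vectors $\theta_t$ such that
$$\Delta(\tilde q_t,\pi_{\theta_t})\le\eta^4,\qquad \|\theta_0-u\|_1\lesssim\eta^2,\qquad \|\theta_{t+1}-\theta_t-\eta a\|_1\lesssim\eta^2. \tag{7}$$
Since $t\le Q/\eta$, these bounds imply $\|\theta_t-u(t\eta)\|_1\lesssim\eta$. For large $c_1$ this distance is below $1/2$.

Suppose that $\theta_0,\dots,\theta_t$ have been found, and consider the next phase. We show by induction on $j$ that $K_j$ is regular, with a parameter at distance $O^*(\sqrt\eta)$ from $\theta_t$.

The shadow $\hat p_0=W\tilde q_t$ is within $O(\eta)$ of $\pi_{\theta_t}$, so $\mathrm{KL}(\hat p_0\|\pi_{\theta_t})\lesssim\eta$ by (2). If $K_0,\dots,K_{j-1}$ are regular, Proposition 3.3(a) gives $\mathrm{KL}(\hat p_j\|\pi_{\theta_t})\lesssim\eta$, uniformly in $j$. By (2) and Lemma 3.1,
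$$p_j(\Omega_d)=\pi_{\theta_t}(\Omega_d)+O^*(\sqrt\eta)\qquad\text{for all }d. \tag{8}$$

The kernel $K_j$ is reversible for $\pi_\theta$, where
$$\theta_i=\ln\frac{p_j(\Omega_{-e_i})}{p_j(\Omega_{e_i})}.$$
The same formula with $\pi_{\theta_t}$ in place of $p_j$ returns $\theta_t$. By (5) and (8), $\|\theta-\theta_t\|_1\lesssim\sqrt\eta$, so $\theta$ is close. They also show that all rates of $K_j$ are at least $1/(4Q)$. Its gap is therefore at least $\gamma(\theta)/(4Q)\ge Q^{-3}$. This completes the induction on $j$.

Apply Proposition 3.3(b) to the first shadow. It gives $\theta_{t+1}$, at distance $O^*(\sqrt\eta)$ from $\theta_t$, with $\Delta(\tilde q_{t+1},\pi_{\theta_{t+1}})\le\eta^4$. By Claim 3.4, the bit expectations of $\pi_{\theta_{t+1}}$ and $\pi_{\theta_t+\eta a}$ differ by $O(\eta^2)$. Both parameters lie in the unit $\ell_1$-ball around $u(t\eta)$, so (6) gives the last bound in (7).

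The vector $\theta_0$ is obtained in the same way, with $\hat p_0=\pi_u$ and no selection step.

Finally, (7) and Lemma 3.1 give $|q_t(g)-\pi_{u(t\eta)}(g)|\lesssim\eta$, which is at most $1/Q$ for large $c_1$. For the last assertion, let $g$ be an indicator and take expectations. ∎

### 4.2. Matchings and Independent Sets

We use two published results.

**Fact A** (Jerrum and Sinclair [11]). *Let $\Omega$ be the set of matchings of a graph with $n$ edges, and let $e^{\theta_i}\le\Lambda$ for all $i$, where $\Lambda\ge1$. There is a chain, reversible for $\pi_\theta$, whose steps add, delete or replace one edge, and whose spectral gap is at least $(n\Lambda)^{-O(1)}$.*

**Fact B** (Anari, Liu, Oveis Gharan and Vinzant [1]). *Let $\Omega$ be the set of bases of a matroid of rank $\rho\ge1$, and let $\theta$ be arbitrary. Consider the chain that deletes a uniformly random element, and then completes the remainder to a basis chosen proportionally to $\pi_\theta$. Its spectral gap is at least $1/\rho$.*

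In the chain of Fact B, the stationary flow between adjacent bases $X,Y$ is at most $\pi_\theta(X)\pi_\theta(Y)/\big(\rho(\pi_\theta(X)+\pi_\theta(Y))\big)$. In $G_\theta$ it equals the same expression with $2|D|$ in place of $\rho$. Hence, for exchanges on the bases of any matroid,
$$\gamma(\theta)\ge1/(2n^2)\qquad\text{for all }\theta. \tag{9}$$

**Corollary 4.2.** *Let $\Omega$ be the set of matchings of a graph with $n$ edges, or of independent sets of a loopless matroid on $n$ elements. Let $w\in[0,1]^n$, $a=w/n$ and $0<\varepsilon<1$. Draw the initial individuals by including each element independently with probability $1/(n+1)$ and rejecting infeasible sets. Then there are $Q=n^{O(1/\varepsilon)}$ and $t\le QA$, depending only on $n$ and $\varepsilon$, such that with probability at least $1-e^{-Q}$,*
$$\langle w,m(q_t)\rangle\ge\max_{x\in\Omega}\big(\langle w,x\rangle-\varepsilon|x|\big).$$
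*For unit weights this is a $(1-\varepsilon)$-approximation.*

*Proof.* The initial distribution is $\pi_u$ with all $u_i=-\ln n$. Each draw is accepted with probability at least $1/e$. Put $\beta=\lceil4\varepsilon^{-1}\ln n\rceil$, $B=n\beta$ and $\Lambda=e^\beta$. Along the path, every $e^{\theta_i}$ lies in $[1/n,\Lambda]$.

From any feasible set we can delete at most two elements so that $i$ can be added. Hence $\pi_\theta(\Omega_{e_i})\ge(1+n\Lambda)^{-2}$, and $\pi_\theta(\Omega_{-e_i})$ is at least $1/n$ times this bound.

Write $x\sim y$ if the two sets differ by an addition, a deletion or a replacement. We claim that for all $h$,
$$\mathrm{Var}_{\pi_\theta}h\le(n\Lambda)^{O(1)}\sum_{x\sim y}\min(\pi_\theta(x),\pi_\theta(y))\,(h(x)-h(y))^2. \tag{10}$$
For matchings this follows from Fact A.

For a matroid, put $R=2n^2$, take the direct sum with a free matroid on $2R$ new elements, and truncate to rank $R$. Give the new elements parameter 0. An independent set $x$ extends by new elements to $\binom{2R}{R-|x|}$ bases, and this number varies by a factor of at most 2. So (10) follows from (9) for the enlarged matroid.

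A replacement is a deletion followed by an addition. The intermediate set has probability at least $1/\Lambda$ times that of either end, and each flip is used by at most $2n$ replacements. Thus (10) gives $\gamma(\theta)\ge(n\Lambda)^{-O(1)}$, and Theorem 4.1 applies with $Q=n^{O(1/\varepsilon)}$.

At the end of the path, $\theta=u+\beta w$. Since $Z(u)\le e$, convexity of $\ln Z$ gives, for every feasible $x$,
$$\beta\langle w,m(\pi_\theta)\rangle\ge\ln Z(\theta)-\ln Z(u)\ge\beta\langle w,x\rangle-|x|\ln n-1 .$$
For $x\neq\emptyset$, the loss after dividing by $\beta$ is at most $\varepsilon|x|/2$. Now use Theorem 4.1 with $t=BA$, $g=\langle a,x\rangle$ and $Q\ge2n/\varepsilon$. ∎

## 5. OPTIMIZING A LINEAR FUNCTION ON THE BASES OF A MATROID

The exponent in Corollary 4.2 depends on $\varepsilon$, because flips become infeasible as the population approaches the optimum. For matroids this dependence can be removed. In this section $\Omega$ is the set of bases of a matroid, and the moves are exchanges.

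### 5.1. Ring Mating

Given $p$, let $\alpha_{uv}=p(\Omega_{e_v-e_u})$ be the fraction of individuals that could give up $u$ in return for $v$. Form the digraph with an arc $u\to v$ whenever $\alpha_{uv}>0$. On each strongly connected component, let $z$ minimize the convex function
$$\sum_{u,v}\alpha_{uv}\ln(1+e^{z_v-z_u}),$$
where the sum runs over that component. By strong connectivity, the minimizer exists and is unique up to an additive constant. This is Zermelo's rating of a tournament [19], and a form of pseudolikelihood estimation [3].

*Ring mating* gives the exchange $u\to v$ the rate $\sigma(z_v-z_u)$ when $u$ and $v$ lie in the same component. Order the components, by a fixed rule, so that all arcs between them point downward. Downward exchanges get rate 0. Upward exchanges get rate 1, which does not affect $Mp$, since no member of $p$ can make them.

The condition for a minimum says that the flow $\alpha_{uv}\sigma(z_v-z_u)$ is balanced at every element. Hence $m(Mp)=m(p)$, and no absent gene is ever created. A balanced flow is a sum of cycles, and each cycle describes a ring of parents in which every parent hands one element to its neighbor. Cycles of length two are two-parent exchanges. The rates do not involve $a$, and can be computed to exponential precision in polynomial time by convex minimization.

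**Claim 5.1.** *Every kernel of ring mating is regular.*

*Proof.* Shift $z$ on each component so that the components appear in their order, separated by gaps greater than $Q$. Sort the coordinates, and shrink to $Q$ every gap between consecutive values that exceeds $Q$. After a translation, the resulting vector $\theta$ has $\|\theta\|_\infty\le nQ$.

If no shrunken gap separates $u$ from $v$, the rate of $u\to v$ equals $\sigma(\theta_v-\theta_u)$. Otherwise these two numbers are both within $e^{-Q}$ of 0, or both within $e^{-Q}$ of 1. So the rates are within $e^{-Q}$ of those of $G_\theta$, and (9) applies. ∎

Proposition 3.3(b) now shows that $M^rp$ is within $\eta^4$ of a basic distribution, for *every* $p$. It also gives, for every $t$, a vector $\theta_t$ with
$$\|\theta_t\|_\infty\le Q^2,\qquad\Delta(\tilde q_t,\pi_{\theta_t})\le\eta^4. \tag{11}$$

### 5.2. Stable Bases

Inequality (6) is no longer available. Once genes become rare, a tiny sampling error may move $\theta_t$ a long way. We show that such movements do not affect the optimum.

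We use two standard properties of matroids. A basis has maximum weight if and only if no single exchange improves it. Also, for bases $X,Y$ and $u\in Y\setminus X$, there is $v\in X\setminus Y$ such that $X-v+u$ and $Y+v-u$ are both bases [4]. The next claim is a form of the well-known substitutes property.

**Claim 5.2.** *Let the bases $Y$ and $X$ be optimal for weights $w$ and $w'$, respectively. Suppose that every coordinate of $w'-w$ in a set $F$ is strictly larger than every coordinate outside $F$. Then $|X\cap F|\ge|Y\cap F|$.*

*Proof.* Add a small multiple of the vector $X$ to $w'$, so that $X$ is the unique optimum. Then add a constant, so that $w'-w$ is positive on $F$ and negative elsewhere. Change $w$ into $w'$ one coordinate at a time, maintaining an optimal basis $Z$, initially $Y$.

Suppose that raising the weight of $u$ destroys the optimality of $Z$. Then $u\notin Z$, and a new optimum $Z'$ contains $u$. Choose $v$ so that $Z-v+u$ and $Z'+v-u$ are bases. The second avoids $u$, so it weighs no more than $Z$. Therefore the first is optimal. In the same way, after lowering the weight of $u$, either $Z$ or some $Z-u+v$ is optimal.

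Each change of $Z$ thus brings in an element of $F$ or removes an element outside $F$. So $|Z\cap F|$ never decreases, and the process ends at $X$. ∎

Put $L=\ln(2n^2)$.

**Definition 2.** *A basis is* stable *for $\theta$ if it is optimal for some $w$ with $0\le w_i-\theta_i\le L$ for all $i$.*

**Lemma 5.3.** *If $Y$ is stable for $\theta$, then for every $c\in\mathbb R^n$,*
$$|\langle c,\,Y-m(\pi_\theta)\rangle|\lesssim\sqrt{\mathrm{Var}_\theta(c)} .$$

The point is that the bound is polynomial, although $\pi_\theta(Y)$ may be exponentially small.

*Proof.* Call a basis $X$ *typical* if $\langle\theta,d\rangle\le L$ for every exchange $d$ feasible at $X$. Such an $X$ is optimal for $\theta+LX$, and hence stable. Since $\pi_\theta(\Omega_d)\le e^{-\langle\theta,d\rangle}$ and $|D|<n^2$, the typical bases have probability greater than $1/2$.

Call an exchange $d$ *busy* if $\langle\theta,d\rangle\ge-3L$ and $\pi_\theta(\Omega_d)\ge1/(2n^2)$. The pairs $\{X,X+d\}$ with $X\in\Omega_d$ are disjoint. So for busy $d$,
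$$\mathrm{Var}_\theta(c)\ge\frac{\langle c,d\rangle^2}2\sum_{X\in\Omega_d}\min(\pi_\theta(X),\pi_\theta(X+d))\ge\frac{e^{-3L}}{4n^2}\langle c,d\rangle^2. \tag{12}$$

The busy exchanges form an undirected graph on the ground set. Let $F$ be one of its components. No exchange between $F$ and its complement is busy. Hence the probability that a basis admits such an exchange with $\langle\theta,d\rangle\ge-3L$ is less than $1/2$, and some typical $X$ admits none.

This $X$ is optimal both for $\theta+LX+3L\mathbf 1_F$ and for $\theta+LX+3L\mathbf 1_{F^c}$. Apply Claim 5.2 to $F$ and to $F^c$. It follows that every stable basis meets $F$ in exactly $|X\cap F|$ elements.

Therefore, if $Y$ and $Y'$ are stable, the elements of $Y\setminus Y'$ can be paired with those of $Y'\setminus Y$ inside the components. Each pair is joined by a path of fewer than $n$ busy exchanges. By (12),
$$|\langle c,Y-Y'\rangle|\lesssim\sqrt{\mathrm{Var}_\theta(c)} .$$
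By Chebyshev's inequality, some typical $Y'$ has $\langle c,Y'\rangle$ within two standard deviations of its mean. The lemma follows. ∎

Fix a basis $X^*$ that maximizes $\langle a,\cdot\rangle$, and define two potentials:
$$V(\theta)=\max\big(\{0\}\cup\{\langle\theta,d\rangle:X^*\in\Omega_d\}\big),\qquad\Phi(\theta)=-\ln\pi_\theta(X^*).$$

**Lemma 5.4.** *Let $\|\theta\|_\infty,\|\theta'\|_\infty\le Q^2+1$ and $V(\theta)\le1/2$. Suppose that a distribution $\nu$ has density $1+O(\eta^2)$ with respect to $\pi_\theta$, and that $\|m(\pi_{\theta'})-m(\nu)\|_\infty=O(\eta^4)$. Then*
$$V(\theta')\le V(\theta)+O^*(\eta^2),\qquad\Phi(\theta')\le\Phi(\theta)+O^*(\eta^2).$$

*Proof.* Put $c=\theta'-\theta$, and let $J$ be the quantity in (1). It equals $\mathrm{KL}(\pi_\theta\|\pi_{\theta'})+\mathrm{KL}(\pi_{\theta'}\|\pi_\theta)$.

The function $\lambda=\ln(\pi_{\theta'}/\pi_\theta)$ differs from $\langle c,x\rangle$ by a constant. Since $\lambda\le e^\lambda-1$, the mean of its positive part under $\pi_\theta$ is at most $\Delta(\pi_\theta,\pi_{\theta'})$. Hence
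$$\pi_\theta(|\lambda|)\le \mathrm{KL}(\pi_\theta\|\pi_{\theta'})+2\Delta(\pi_\theta,\pi_{\theta'})\le J+\sqrt{2J}.$$
The hypotheses now give
$$J=\nu(\lambda)-\pi_\theta(\lambda)+O^*(\eta^4)\le O(\eta^2)\,(J+\sqrt J)+O^*(\eta^4).$$
Thus $J\lesssim\eta^4$. By (1) and Cauchy–Schwarz,
$$\int_0^1\sqrt{\mathrm{Var}_{\theta+sc}(c)}\,ds\lesssim\eta^2. \tag{13}$$

Follow the segment $\xi=\theta+sc$ for as long as $V(\xi)\le1$. The basis $X^*$ is optimal for $\xi+V(\xi)X^*$, so it is stable for $\xi$. By Lemma 5.3,
$$\frac{d\Phi}{ds}=\langle c,m(\pi_\xi)-X^*\rangle\lesssim\sqrt{\mathrm{Var}_\xi(c)} .$$

The function $V$ is piecewise linear on the segment. Its derivative, where it exists, is either 0 or $\langle c,d\rangle$ for an exchange $d$ attaining the maximum. In the second case $X^*+d$ is also optimal for $\xi+V(\xi)X^*$. Lemma 5.3, applied to $X^*$ and to $X^*+d$, gives $dV/ds\lesssim\sqrt{\mathrm{Var}_\xi(c)}$.

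By (13), $V$ increases by $O^*(\eta^2)<1/2$, so it never reaches 1. Both derivative bounds therefore hold on the whole segment, and we integrate them. ∎

### 5.3. The Rate of Convergence

**Theorem 5.5.** *Let $\Omega$ be the set of bases of any matroid on $n$ elements, and let $\|a\|_1\le1$. Suppose that the bit expectations of $p_{\rm in}$ are within $A^{-4}$ of those of the uniform distribution on $\Omega$. Run $\mathrm{GA}(Q)$ with ring mating for $T=QA$ generations. Then, with probability at least $1-e^{-Q}$,*
$$\langle a,m(q_T)\rangle\ge\max_{X\in\Omega}\langle a,X\rangle-\frac{n+2}Q .$$
*In particular, if $a=w/\|w\|_1$ for a nonzero integer vector $w$, and $Q\ge2(n+2)\|w\|_1$, then at least half of the final population consists of maximum-weight bases.*

*Proof.* Take the vectors $\theta_t$ of (11). We have $V(0)=0$ and $\Phi(0)\le n$. Apply Claim 3.4, and Lemma 5.4 with $\theta=0$ and $\nu=\pi_0$. This gives $V(\theta_0)\lesssim\eta^2$ and $\Phi(\theta_0)\le n+O^*(\eta^2)$.

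Put $\delta_t=\langle a,X^*-m(\pi_{\theta_t})\rangle$. No exchange improves $X^*$ with respect to $a$, so
$$V(\theta_t+\eta a)\le V(\theta_t).$$
In the direction $a$, the derivative of $\Phi$ at $\theta_t$ is $-\delta_t$, and the second derivative is everywhere at most 1. So
$$\Phi(\theta_t+\eta a)\le\Phi(\theta_t)-\eta\delta_t+\eta^2 .$$

As long as $V(\theta_t)\le1/2$, Claim 3.4 allows us to apply Lemma 5.4 with $\theta=\theta_t+\eta a$, $\theta'=\theta_{t+1}$ and $\nu=W\pi_{\theta_t}$. We obtain
$$V(\theta_{t+1})\le V(\theta_t)+O^*(\eta^2),\qquad\Phi(\theta_{t+1})\le\Phi(\theta_t)-\eta\delta_t+O^*(\eta^2).$$
Over $T=Q/\eta$ generations the errors add up to $O^*(\eta)$, which is below $1/2$ for large $c_1$. The condition on $V$ therefore holds throughout.

Since $\Phi\ge0$, we get $\eta\sum_{t<T}\delta_t\le n+1$. Thus $\delta_t\le(n+1)/Q$ for some $t<T$. At that time $\langle a,m(q_t)\rangle$ is within $O(\eta^4)$ of $\langle a,m(\pi_{\theta_t})\rangle$.

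Afterwards, mating preserves the average of $\langle a,x\rangle$, selection does not decrease it, and sampling loses at most $T\zeta$ in total. As $O(\eta^4)+T\zeta\le1/Q$, the bound follows.

For integer weights, the average deficit in $w$ is at most $1/2$, while each nonoptimal basis has deficit at least 1. ∎

### 5.4. Why Rings Are Used

Ring mating may look needlessly elaborate, since any two distinct bases admit a two-parent exchange. The following example shows that it cannot be replaced by that operator in Theorem 5.5.

**Proposition 5.6.** *Let $\Omega$ be the set of spanning trees of the wheel with $\ell$ spokes, where $\ell\ge4$ is even. There are weights in $\{0,1\}$, and a distribution $p_{\rm in}$ whose bit expectations are within $(2/3)^\ell$ of those of the uniform distribution, with the following property. Under two-parent mating, for any $A$ and $r$, the first $s$ sampled populations contain only trees of half the maximum weight, except with probability at most $sN^2(8/9)^\ell$.*

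*Proof.* Number the rim vertices cyclically. Let $h_v$ be the spoke at $v$, and let $b_v$ be the rim edge $\{v-1,v\}$. Call a set *oriented* if it contains exactly one of $h_v,b_v$ for each $v$. Every oriented set except the whole rim is a spanning tree.

Give $h_v$ and $b_v$ weight 1 for even $v$, and weight 0 for odd $v$. All oriented trees weigh $\ell/2$, whereas the edges of weight 1 form a tree of weight $\ell$.

A uniform spanning tree contains a given spoke with some probability $\mu$, and a given rim edge with probability $1-\mu$. The number $\mu$ is the effective resistance across the spoke, so $\mu\ge1/3$. Let $p_{\rm in}$ choose $h_v$ with probability $\mu$ and $b_v$ otherwise, independently for all $v$, conditioned on not obtaining the whole rim. Its bit expectations are as claimed.

Suppose that two oriented trees both miss some rim edge, say $b_1$. The edges $h_1,\dots,h_j,b_2,\dots,b_j$ span $j+1$ vertices, and each parent contains $j$ of them. Each offspring contains at most $j$ of them, and hence exactly $j$. As this holds for every $j$, both offspring are oriented. So the feasible exchanges between these parents are exactly the swaps of $h_v$ with $b_v$ at vertices where they differ.

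Consequently, as long as every two members of the population miss a common rim edge, the GA coincides with neutral bit swapping on $\{0,1\}^\ell$, started from independent bits. In that process, bit $v$ of any individual is a copy of bit $v$ of some founder. The choice of founder is independent of the values of all initial bits.

Condition on these choices. Two given individuals, possibly equal, then fail to miss a common rim edge with probability at most $(1-\mu^2)^\ell\le(8/9)^\ell$. The case of equal individuals covers the conditioning in $p_{\rm in}$. A union bound over pairs and populations completes the proof. ∎

## 6. CONCLUSION

Fitness-preserving mating, repeated many times between steps of weak selection, can optimize linear functions well beyond the cube. The analysis has three parts. Mating depends on the population through polynomially many numbers, and this keeps the required population small. Its rates define a rapidly mixing chain that is reversible for a basic distribution, and this brings the population to equilibrium. Selection then moves the parameter of that distribution in the direction of the objective.

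The wheel shows that the second part is delicate. Two-parent exchange can preserve, for exponentially long, a feature that the gene frequencies do not reveal. We have not determined whether two-parent exchange succeeds on every matroid when the initial individuals are themselves uniformly random bases. We also leave open how far the population size, the offset $A$ and the number of matings per generation can be reduced.
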